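\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}

\title{Optimal Trajectory Convergence of Routed ODE Samplers in Decentralized Diffusion Models: A Threshold in the Number of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decentralized diffusion model replaces one velocity field by $L$ experts and a router. Tang et al.\ proved that activating one randomly drawn expert at each of $N$ steps tracks the probability flow trajectory with error $O(N^{-1/2})$. We determine how far any routing rule can improve this bound. The sampler may choose $N$ time segments, with full knowledge of the data, and follow one expert exactly on each. We prove that the optimal error, in the worst case over dimensions, bounded mixtures and bounded seeds, is of order
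\[
\frac{\min\{L,N\}}{N^2}+\frac1{\sqrt N}\exp\!\big(-(N/L)^{1+o(1)}\big).
\]
Thus no rule improves the exponent $1/2$ until $N=L(\log L)^{1+o(1)}$, and past this threshold the error is $\Theta(L/N^2)$. Causal rules that read only the router attain the upper bound. We also construct two experts in $\R^4$ for which every routing has error $\Omega(N^{-2})$ on $99\%$ of Gaussian seeds.
\end{abstract}

\section{Introduction}

The probability flow ODE of a diffusion model \cite{song} assigns a sample to each noise seed. Inversion and trajectory distillation depend on this map itself, in addition to the distribution it produces. In a decentralized diffusion model \cite{mcallister}, the velocity field is a posterior-weighted average of $L$ separately trained experts. Evaluating the average involves every expert, so it is attractive to let one expert move the state at a time.

Tang, Xue, Wang, Zhang and Yin \cite{tang} analyze such a sampler. At each of $N$ Euler steps it draws an expert from the router. Their Theorem~2 bounds the root mean square trajectory error at a fixed seed by $O(N^{-1/2}+\varepsilon)$, where $\varepsilon$ is the network error. Their Wasserstein theorem follows by averaging over the seed. For exact networks and a seed of given norm, the trajectory bound depends on neither $L$ nor the dimension.

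The rate $N^{-1/2}$ could be a consequence of independent draws, or it could be inherent in using one expert at a time. A rule that picks its own switching times has about $N$ continuous parameters with which to cancel errors. This leaves the question: \textit{how accurately can any routing rule reproduce the probability flow map, and how does the answer depend on the number of experts?}

Our contributions are the following.
\begin{itemize}
\item \textbf{Lower Bounds for All Routing Rules.} We give finite datasets on which every rule has error $\Omega(N^{-1/2})$ when $N=O(L)$, error at least $N^{-1/2-o(1)}$ when $N\le L(\log L)^{1-\eta}$, and error $\Omega(L/N^2)$ for all $N\ge L$.
\item \textbf{A Matching Routing Rule.} Sweeping back and forth through the experts, in one random order, gives error $O(L/N^2)$ once $N\ge L(\log L)^{1+\eta}$. The constant is free of $L$ and of the dimension. This is a factor $L$ below the usual bound for Strang splitting.
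\item \textbf{A Barrier at Typical Seeds.} For a two-expert decomposition of the uniform law on the sphere $\mathbb S^3$, the error is $\Omega(N^{-2})$ for most seeds. The constant stays positive as the stopping time tends to zero.
\end{itemize}

\section{Related Work}

\subsection{Convergence of ODE-based and Decentralized Samplers}
Beyler and Bach \cite{beyler} prove Wasserstein bounds for Euler and Heun samplers on bounded data. Xun and Price \cite{xun} prove lower bounds on the number of score queries. Both concern a single global score. Decentralized models were introduced in \cite{mcallister}, and Villagra et al.\ \cite{villagra} compare routing strategies experimentally and give a conditional convergence argument. The closest work is \cite{tang}, whose setting we adopt. We know of no earlier lower bound over all routing rules.

\subsection{Randomized Splitting and Switched Systems}
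Strong order $1/2$ is familiar from random batch methods \cite{jin}. Deterministic rounding of mixed controls gives first-order bounds \cite{sager}, and pulse-width modulation is used for such rounding in \cite{vasudevan}. Palindromic composition gives second order \cite{strang}, with the usual error bound $O(L^2/N^2)$. Childs, Ostrander and Su \cite{childs} use random orderings to improve the dependence of product formulas on the number of terms. Our rule combines these ideas with the flat change of variable of Iri, Moriguti and Takasawa \cite{imt}. The exponent $2$ at fixed $L$ is classical. What we add is the optimal joint dependence on $L$ and $N$.

\subsection{Order Barriers}
Splitting schemes with fixed positive coefficients have order at most two \cite{sheng,suzuki}. Beauchard, Busnot Laurent and Marbach \cite{beauchard} trace this barrier to a sign-definite quadratic drift from control theory. Such a drift also underlies the rigid curves of Bryant and Hsu \cite{bryant}, and two of our constructions use this mechanism. Order conditions concern the local error of a fixed scheme. Here the switching times may depend on the seed and the data, and errors made at different times may cancel, so a global argument is needed. The vector fields must also be denoisers of a bounded mixture.

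\section{Notations and Preliminaries}

\subsection{Mixture Representation and Probability Flow}
Let $p_0=\sum_{l=1}^L\pi_lp_0^l$ be a mixture of probability measures on $\R^d$, with all $\pi_l>0$. The forward process has the law of $\alpha_ty+\sigma_tG$, where $y\sim p_0$, $G$ is an independent standard Gaussian, and $\sigma_t^2=1-\alpha_t^2$. We use the variables $u=x/\sigma_t$ and $s=\alpha_t/\sigma_t$. Put
\[
Z_l(u,s)=\int e^{s\langle u,y\rangle-s^2|y|^2/2}\,p_0^l(dy),\qquad Z=\sum_l\pi_lZ_l .
\]
The router, the experts and the global denoiser are
\[
a^l=\frac{\pi_lZ_l}{Z},\qquad
m^l=\frac1{Z_l}\int y\,e^{s\langle u,y\rangle-s^2|y|^2/2}\,p_0^l(dy),\qquad
m=\sum_la^lm^l .
\]
The probability flow ODE is $\dot x=\dot\alpha_t\sigma_t^{-2}(m-\alpha_tx)$. Since $\dot s=\dot\alpha_t/\sigma_t^3$, it becomes
\begin{equation}\label{eq:ref}
U'(s)=m(U(s),s),\qquad U(0)=z,\qquad 0\le s\le S:=\alpha_\delta/\sigma_\delta ,
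\end{equation}
where $\delta$ is the stopping time and $z$ is the seed. The reference output is $X=\sigma_\delta U(S)$.

\subsection{Sampling Dynamics and Algorithms}
\begin{definition}[Routing]
An \emph{$N$-routing} is a piecewise constant map $l:[0,S]\to\{1,\dots,L\}$ with at most $N$ segments. Its trajectory solves $u'=m^{l(s)}(u,s)$ with $u(0)=z$. Its output is $\hat x=\sigma_\delta u(S)$.
\end{definition}

Exact integration within segments separates the cost of routing from the cost of the solver. The upper bounds use two rules.
\begin{itemize}
\item \textbf{Independent routing} \cite{tang}. Use $N$ equal segments. At the start of each, draw the expert from $a(u,s)$.
\item \textbf{Sweep routing.} Split expert $l$ into $\lceil L\pi_l\rceil$ identical \emph{slots} that share its router weight equally. There are $M\in[L,2L]$ slots. Put them in uniformly random order, and call their weights $a_1,\dots,a_M$. Make $K=\lfloor N/M\rfloor$ sweeps, visiting the slots in the order
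\[
(j_1,j_2,\dots,j_{KM})=(1,\dots,M,\ M,\dots,1,\ 1,\dots,M,\ \dots).
\]
Fix $\gamma>1$ and use a clock $\tau\in[0,1]$ with $s(0)=0$, $s(1)=S$ and
\[
s'(\tau)\propto\exp\!\big(-[\tau(1-\tau)]^{-1/(\gamma-1)}\big).
\]
Segment $i$ follows slot $j_i$. It ends at the infimum of the times, from its start onward, at which
\begin{equation}\label{eq:rule}
K\tau\ \ge\ (a_{j_1}+\dots+a_{j_i})\big(u,s(\tau)\big),
\end{equation}
where $u$ is the current state. The last segment ends at $\tau=1$.
\end{itemize}

\subsection{Choice of Metric}
In this model there is no lower bound on the distance between output laws. Drawing one label from $\pi$ and keeping it gives exactly the right law, although it sends seeds to the wrong places. We therefore study the trajectory error, which is the quantity in \cite[Theorem~2]{tang}.

\begin{definition}[Optimal Routing Error]
\[
\Err(N,L):=\sup_{d}\ \sup_{(\pi_l,p_0^l)_{l\le L}}\ \sup_{|z|\le R_z}\ \inf_{N\text{-routings}}|\hat x-X| ,
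\]
where the mixtures satisfy Assumption~\ref{a:support} below and $R_z\ge0$ is fixed.
\end{definition}

The infimum is innermost. A lower bound on $\Err$ therefore holds for every realization of every randomized or adaptive rule.

\section{Convergence Theory}

\subsection{Assumptions}
\begin{assumption}[Bounded Support]\label{a:support}
Every $p_0^l$ is supported in $\{|y|\le R\}$, where $R>0$. Singular measures, such as finite datasets, are allowed.
\end{assumption}
\begin{assumption}[Noise Schedule]\label{a:schedule}
The function $\alpha_t$ is $C^1$ and nonincreasing on $[0,1]$, with $\alpha_0=1$ and $\alpha_1=0$. The stopping time satisfies $0<\alpha_\delta<1$.
\end{assumption}
The next assumption is used only in Theorem~\ref{t:upper}.
\begin{assumption}[Approximation Error]\label{a:nn}
Rule \eqref{eq:rule} uses a probability vector $a_\phi$ with $|a_\phi^l-a^l|\le\varepsilon_a\le1$ everywhere. The path is absolutely continuous, and $|u'(s)-m^l(u,s)|\le\varepsilon_y\le1$ while expert $l$ is active.
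\end{assumption}

Unless stated otherwise, constants depend only on $R$, $S$, $R_z$ and, in upper bounds, on the exponent $\theta$ below. They never depend on $d$, $L$, $N$ or the mixture.

\subsection{Main Convergence Results}

\begin{theorem}[Optimal Routing Error]\label{t:main}
Under Assumptions~\ref{a:support} and~\ref{a:schedule}, let $\theta\in(0,1)$, $L\ge2$, $N\ge1$ and $n=N/L$. Then
\[
c\left[\frac{\min\{L,N\}}{N^2}+\frac{e^{-Cn\log(2+n)}}{\sqrt N}\right]
\le\Err(N,L)\le
C\left[\frac{\min\{L,N\}}{N^2}+\frac{e^{-n^\theta}}{\sqrt N}\right].
\]
\end{theorem}

\begin{corollary}[Threshold]\label{c:threshold}
Fix $\eta\in(0,1)$. With constants that may also depend on $\eta$,
\[
\Err(N,L)=
\begin{cases}
\Theta(N^{-1/2}),&N\le L,\\
N^{-1/2-o(1)}\ \text{ as }L\to\infty,&L\le N\le L(\log L)^{1-\eta},\\
\Theta(L/N^2),&N\ge L(\log 2L)^{1+\eta}.
\end{cases}
\]
\end{corollary}

If $L=N^b$, the optimal convergence exponent is $2-b$ for $b<1$ and $1/2$ for $b\ge1$. It jumps at $b=1$.

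\begin{theorem}[Sweep Routing under Approximation Error]\label{t:upper}
Under Assumptions~\ref{a:support}--\ref{a:nn}, let $\theta\in(0,1)$ and $\gamma=2/(1+\theta)$. There is a constant $n_0$ such that, for $N\ge n_0L$ and $|z|\le R_z$, sweep routing satisfies
\[
\big(\E|\hat x-X|^2\big)^{1/2}\le C\left[\frac L{N^2}+\frac{e^{-(N/L)^\theta}}{\sqrt N}+L^2\varepsilon_a+\varepsilon_y\right].
\]
The expectation is over the order of the slots.
\end{theorem}

The worst case in Theorem~\ref{t:main} includes the seed. The next theorem shows that the second-order barrier is not confined to exceptional seeds.

\begin{theorem}[Barrier at Typical Seeds]\label{t:hopf}
Let $R>0$ and $\eta\in(0,1)$. There are two components whose equal-weight mixture is uniform on the sphere of radius $R$ in $\R^4$, and a set $\mathcal Z$ of standard Gaussian measure at least $1-\eta$, with the following property. For every $S_0>0$ there is $c=c(R,\eta,S_0)>0$ such that
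\[
|\hat x-X|\ge cN^{-2}
\]
for all $S\ge S_0$, all $z\in\mathcal Z$, all $N\ge1$ and all $N$-routings.
\end{theorem}

\section{Proof of Main Theorems}

We prove the lower bound of Theorem~\ref{t:main} in full here. We then derive the upper bound from Theorem~\ref{t:upper} and outline the two remaining proofs, which are completed in the appendices.

\subsection{Lower Bounds for Arbitrary Routing}

Multiplying the data by $\varrho>0$ has the same effect on $u$ and $U$ as replacing $s$ by $\varrho s$. We may therefore use data of norm at most $\sqrt2$ and the horizon
\[
\lambda=\min\{1/2,\ RS/\sqrt2\}.
\]
Take $z=0$, fix an $N$-routing, and put $E=|u(\lambda)-U(\lambda)|$, so that $|\hat x-X|=\sigma_\delta E$. Vectors written $e_\bullet$ are orthonormal.

We use two elementary facts. If $h'\ge b>0$ throughout an interval of length $\ell$, or $h'\le-b$ throughout, then the first inequality below holds. If at most $k$ lengths $\ell_i$ sum to $\lambda$, then the second holds.
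\begin{equation}\label{eq:cubic}
\int h^2\ge\frac{b^2\ell^3}{12},\qquad\qquad\sum_i\ell_i^3\ge\frac{\lambda^3}{k^2}.
\end{equation}

\medskip\noindent\textbf{Step 1: More Experts than Segments.}
Suppose $L\ge2N$. Use point masses at $e_1,\dots,e_{2N}$ with equal weights, splitting one of them into copies to obtain $L$ experts. By symmetry, every coordinate of $U(\lambda)$ equals $\lambda/(2N)$. At least $N$ coordinates of $u$ never move. Hence $E\ge\lambda/(2\sqrt N)$, which proves the lower bound in this range. From now on $L\le2N$.

\medskip\noindent\textbf{Step 2: A Constraint Shared by All Experts.}
In $\R^{L+1}$, let $p_0^l$ be uniform on $\{e_0,e_l\}$ and let $\pi_l=1/L$. While expert $l$ is active, only $u_0$ and $u_l$ move, with
\[
u_l'=\frac{e^{su_l}}{e^{su_l}+e^{su_0}},\qquad u_0'=\frac{e^{su_0}}{e^{su_l}+e^{su_0}} .
\]
Therefore
\begin{equation}\label{eq:pfaff}
\sum_{l\ge0}u_l'=1,\qquad \sum_{l\ge1}e^{-su_l}u_l'=e^{-su_0}u_0' .
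\end{equation}
Both identities survive convex combinations of velocities, so $U$ satisfies them too. All coordinates of $u$ and $U$ lie in $[0,s]$, and $U_1=\dots=U_L$ by symmetry.

Define $\varphi(v,s)=\int_0^ve^{-sw}dw$ and $\chi(v,s)=-\partial_s\varphi=\int_0^vwe^{-sw}dw$. Put
\[
\Psi(u,s)=\sum_{l\ge1}\varphi(u_l,s)-\varphi(u_0,s),\qquad
\Xi(u,s)=\sum_{l\ge1}\chi(u_l,s)-\chi(u_0,s).
\]
By \eqref{eq:pfaff}, $\frac d{ds}\Psi=-\Xi$ along both $u$ and $U$.

\medskip\noindent\textbf{Step 3: Imbalance Cannot Be Repaired.}
Let $\mu=(s-u_0)/L$ be the mean of $u_1,\dots,u_L$, and let $D=\sum_{l\ge1}(u_l-\mu)^2$. We show that
\begin{equation}\label{eq:imbalance}
E\ge\frac1{33}\int_0^\lambda D\,ds .
\end{equation}
Put $\bar u=(u_0,\mu,\dots,\mu)$. For $0\le v\le s\le\frac12$ we have $-\frac12\le\partial_v^2\varphi\le0$ and $\partial_v^2\chi=(1-sv)e^{-sv}\ge\frac12$. Taylor expansion about $\mu$ gives
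\[
0\le\Psi(\bar u)-\Psi(u)\le D/4,\qquad \Xi(u)-\Xi(\bar u)\ge D/4 .
\]
At fixed $s$, both $\bar u$ and $U$ lie on the segment of points $(v,\frac{s-v}L,\dots,\frac{s-v}L)$ with $0\le v\le s$. On this segment, $-2\le d\Psi/dv\le-1$ and $|d\Xi/dv|\le s\le\frac12$.

Write $\Delta=\Psi(U)-\Psi(u)$ and $w=|u_0-U_0|$. Then $w\le|\Psi(U)-\Psi(\bar u)|\le|\Delta|+D/4$, so
\[
\Delta'=\Xi(u)-\Xi(U)\ge\frac D4-\frac w2\ge\frac D8-\frac{|\Delta|}2 .
\]
Since $\Delta(0)=0$, this inequality first gives $\Delta\ge0$ and then gives
\[
\Delta(\lambda)\ge\frac{e^{-1/4}}8\int_0^\lambda D\,ds\ge\frac1{11}\int_0^\lambda D\,ds.
\]
At $s=\lambda$ we have $w\le E\le1$ and $D\le E^2$. Thus $\Delta(\lambda)\le2w+D/4\le3E$, which proves \eqref{eq:imbalance}.

\medskip\noindent\textbf{Step 4: Few Segments Force Imbalance.}
Group the segments into consecutive blocks of $\lfloor L/2\rfloor\ge L/3$ segments, the last block possibly shorter. There are at most $3N/L+1\le5N/L$ blocks. During each block, at least $L/2$ of the coordinates $u_1,\dots,u_L$ are constant, while
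\[
\mu'\ge\frac1{L(1+e^{1/4})}\ge\frac1{3L}.
\]
By \eqref{eq:cubic},
\[
\int_0^\lambda D\,ds\ge\frac L2\cdot\frac1{12\cdot9L^2}\cdot\frac{\lambda^3L^2}{25N^2}=\frac{\lambda^3}{5400}\,\frac L{N^2}.
\]
Together with \eqref{eq:imbalance}, this proves $\Err\ge cL/N^2$.

\medskip\noindent\textbf{Step 5: Few Visits Force a Quadrature Error.}
We now use a different mixture. Let $\nu=\lceil4N/L\rceil\ge2$ and $k=2\nu$. Give each expert its own orthogonal block $\R^{k+1}$ and the weight $1/L$. Its data are uniform on the points $r_ie_i$ of that block, where $r_i^2=1+i/k$ and $0\le i\le k$.

The vector $m^l(u,s)$ lies in block $l$, depends only on block $l$ of $u$, and is $1$-Lipschitz in it. At the origin it equals
\[
g(s)=\frac{\sum_ir_i\,x(s)^ie_i}{\sum_ix(s)^i},\qquad x(s)=e^{-s^2/(2k)},
\]
and $g$ is Lipschitz with an absolute constant. By symmetry, $a^l=1/L$ along $U$. Each block of $U$ therefore stays of size $O(1/L)$ and ends at
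\[
\frac1L\int_0^\lambda g\,ds+O(L^{-2}).
\]
At most $L/4$ experts have more than $\nu$ segments, and at most $L/4$ are active for longer than $4\lambda/L$. For each of the other experts, the corresponding block of $u(\lambda)$ is within $O(L^{-2})$ of the span of $g(s_1),\dots,g(s_\nu)$, for some times $s_j\in[0,\lambda]$.

We bound the distance from $\int_0^\lambda g$ to this span. Write $p(x)=\prod_{j\le\nu}(x-x(s_j))^2=\sum_ip_ix^i$ and $b=\sum_i(p_i/r_i)e_i$. Then
\[
|b|\le4^\nu,\qquad\langle b,g(s_j)\rangle=0,\qquad\langle b,g(s)\rangle\ge\frac{p(x(s))}{k+1}\ge0 .
\]
A subset of $[\lambda/2,\lambda]$ of measure at least $\lambda/4$ is at distance at least $\lambda/(8\nu)$ from every $s_j$. On that subset,
\[
|x(s)-x(s_j)|\ge\frac{|s^2-s_j^2|}{2ek}\ge\frac{\lambda^2}{64e\nu^2}.
\]
The distance is therefore at least
\[
4^{-\nu}\,\frac{\lambda}{4(k+1)}\Big(\frac{\lambda^2}{64e\nu^2}\Big)^{2\nu}\ge\nu^{-A\nu}
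\]
for some $A=A(\lambda)\ge2$. Summing squares over at least $L/2$ blocks gives
\[
E\ge(2L)^{-1/2}\big(\nu^{-A\nu}-C_1/L\big).
\]
If $\nu^{-A\nu}\ge2C_1/L$, this yields $\Err\ge cL^{-1/2}\nu^{-A\nu}$. Otherwise
\[
L^{-1/2}\nu^{-A\nu}\le\frac{\sqrt{2C_1}}{L}\,\nu^{-A\nu/2}\le\frac{\sqrt{2C_1}}{L\nu^2}\le\frac{CL}{N^2},
\]
and Step~4 yields the same bound. Since $L\le2N$ and $\nu\le6n$, the lower bound of Theorem~\ref{t:main} follows. \qed

\begin{remark}[Euler Steps and Gaussian Seeds]
Step~1 applies unchanged to the Euler sampler of \cite{tang}, with any labels and any grid, because the unused coordinates remain zero. For routings it also extends to Gaussian seeds. Use $4N$ equally weighted point masses. By Markov's inequality, with probability at least $1/2$ we have $\sum_le^{|z_l|/2}\le40N$ and $|z_l|\le2$ for at least $3N$ indices. Since $0\le U_l-z_l\le\lambda$, these indices have $a^l\ge c/N$ along $U$. At least $2N$ of them are never activated, so $E\ge c'N^{-1/2}$.
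\end{remark}

\subsection{Matching Upper Bound}

\textbf{Step 1: Few Segments.}
Under independent routing, $u(s)-z-\int_0^sm(u(s'),s')\,ds'$ is, up to $O(1/N)$, a martingale with $N$ increments of size $O(1/N)$. This follows from the derivative bounds of Lemma~\ref{l:reg}. Doob's and Gr\"onwall's inequalities give error $O(N^{-1/2})$, as in \cite{tang}. This proves the upper bound for $N<n_0L$.

\medskip\noindent\textbf{Step 2: Many Segments.}
For $N\ge n_0L$, apply Theorem~\ref{t:upper} with $\varepsilon_a=\varepsilon_y=0$. Some order of the slots is at least as good as the average. This completes the proof of Theorem~\ref{t:main}.

Theorem~\ref{t:upper} is proved in Appendix~\ref{app:upper}, along the following lines. The random order keeps the state within about $1/(K\sqrt M)$ of the reference path. The terms linear in this displacement change sign when a sweep is reversed, and the flat clock makes them cancel up to a nearly exponential remainder. The quadratic terms have size $1/(K^2M)\asymp L/N^2$.

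\medskip\noindent\textbf{Step 3: The Threshold.}
The first case of Corollary~\ref{c:threshold} is immediate. In the second, $n\log(2+n)=o(\log L)$. In the third, take $\theta=1/(1+\eta)$, so that $n^\theta\ge\log L$. Then $e^{-n^\theta}\le L^{-1/2}e^{-n^\theta/2}\le CL^{-1/2}n^{-3/2}$, which says that $N^{-1/2}e^{-n^\theta}\le CL/N^2$. \qed

\subsection{Typical Seeds: A Geometric Obstruction}
For Theorem~\ref{t:hopf}, we choose components that are invariant under the action $y\mapsto e^{i\vartheta}y$ on $\mathbb C^2$. Their mixture is rotationally symmetric, so the reference trajectory is radial. The two experts push the direction $u/|u|$ forward and backward along a heading that turns steadily as the noise decreases. This motion produces a displacement along the circle orbit, and every segment contributes to it with the same sign. Appendix~\ref{app:hopf} gives the proof.

\section{Discussion and Limitations}

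\textbf{Cost Model.}
We count segments, that is, transfers of the state between experts. Sweep routing monitors the router continuously, and these evaluations are not counted. The $N^{-2}$ barrier does not apply to samplers that blend expert outputs or take negative steps. Nor does it rule out designing a solver whose error cancels the routing error.

\textbf{One Expert Call per Segment.}
Theorem~\ref{t:upper} includes solver error through $\varepsilon_y$. With exact networks and one Euler step in $s$ per segment, $\varepsilon_y=O(1/N)$ by Remark~\ref{r:euler}. Past the threshold, $N$ expert calls then give trajectory error $O(1/N)$, with a constant free of $L$.

\textbf{Remaining Gaps.}
The transition term in Theorem~\ref{t:main} is determined only up to the $o(1)$ in $\exp(-n^{1+o(1)})$. The factor $L$ in $L/N^2$ is proved sharp for worst-case seeds in dimension $L+1$. We do not determine its analogue for Gaussian seeds or in fixed dimension. The router term $L^2\varepsilon_a$ is larger than the term $L\varepsilon_a$ of \cite{tang}, and we do not claim that it is optimal. The dependence of the upper bounds on $R$, $R_z$ and $\delta$ has not been optimized.

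\section{Conclusion}
The $N^{-1/2}$ trajectory bound for independent routing is optimal among all routing rules when the number of segments is at most a constant multiple of the number of experts. Its exponent remains optimal until each expert can be visited about $\log L$ times. Beyond that point the optimal error is $L/N^2$, and sweep routing attains it using only the router.

\section*{Impact Statement}
This work is mathematical. It uses no personal data and releases no trained model.

\begin{thebibliography}{99}
\bibitem{song} Y.~Song, J.~Sohl-Dickstein, D.~Kingma, A.~Kumar, S.~Ermon and B.~Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
\bibitem{mcallister} D.~McAllister, M.~Tancik, J.~Song and A.~Kanazawa. Decentralized diffusion models. CVPR, 2025.
\bibitem{tang} C.~Tang, X.~Xue, F.~Wang, C.~Zhang and H.~Yin. Wasserstein convergence of ODE-based samplers in decentralized diffusion model via velocity field decomposition. arXiv:2606.15835, 2026.
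\bibitem{beyler} E.~Beyler and F.~Bach. Convergence of deterministic and stochastic diffusion-model samplers: a simple analysis in Wasserstein distance. arXiv:2508.03210, 2025.
\bibitem{xun} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\bibitem{villagra} M.~Villagra, B.~Roy, R.~Seraj and Z.~Jiang. Expert-data alignment governs generation quality in decentralized diffusion models. arXiv:2602.02685, 2026.
\bibitem{jin} S.~Jin, L.~Li and J.-G.~Liu. Random batch methods (RBM) for interacting particle systems. arXiv:1812.10575, 2018.
\bibitem{sager} S.~Sager, H.~G.~Bock and M.~Diehl. The integer approximation error in mixed-integer optimal control. Math.\ Program.\ 133, 2012.
\bibitem{vasudevan} R.~Vasudevan, H.~Gonzalez, R.~Bajcsy and S.~S.~Sastry. Consistent approximations for the optimal control of constrained switched systems. arXiv:1208.0062, 2012.
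\bibitem{strang} G.~Strang. On the construction and comparison of difference schemes. SIAM J.\ Numer.\ Anal.\ 5, 1968.
\bibitem{childs} A.~M.~Childs, A.~Ostrander and Y.~Su. Faster quantum simulation by randomization. Quantum 3, 2019.
\bibitem{imt} M.~Iri, S.~Moriguti and Y.~Takasawa. On a certain quadrature formula. J.\ Comput.\ Appl.\ Math.\ 17, 1987.
\bibitem{sheng} Q.~Sheng. Solving linear partial differential equations by exponential splitting. IMA J.\ Numer.\ Anal.\ 9, 1989.
\bibitem{suzuki} M.~Suzuki. General theory of fractal path integrals with applications to many-body theories and statistical physics. J.\ Math.\ Phys.\ 32, 1991.
\bibitem{beauchard} K.~Beauchard, A.~Busnot Laurent and F.~Marbach. Control theory and splitting methods. arXiv:2407.02127, 2024.
\bibitem{bryant} R.~Bryant and L.~Hsu. Rigidity of integral curves of rank 2 distributions. Invent.\ Math.\ 114, 1993.
\bibitem{serfling} R.~J.~Serfling. Probability inequalities for the sum in sampling without replacement. Ann.\ Statist.\ 2, 1974.
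\bibitem{komatsu} H.~Komatsu. The implicit function theorem for ultradifferentiable mappings. Proc.\ Japan Acad.\ Ser.~A 55, 1979.
\end{thebibliography}

\appendix

\section{Properties of Velocity Fields and Random Orders}

\begin{lemma}[Dimension-Free Analyticity]\label{l:reg}
Fix $R_1>0$. The functions $m^l$, $m$ and $(a^l/\pi_l)^{\pm1}$ are holomorphic and bounded on a complex neighborhood of $\{|u|\le R_1\}\times[0,S]$. On it, $\nabla m^l$, $\nabla m$ and $\nabla^2a^l/\pi_l$ are bounded in Hilbert--Schmidt norm. The width and the bounds depend only on $R$, $S$ and $R_1$.

Let $J'=\nabla m(U,s)J$ with $J(0)=I$. For $|z|\le R_z$, the functions $U$, $J$ and $J^{-1}$ extend holomorphically to a neighborhood $\Omega\subset\mathbb C$ of $[0,S]$ and are bounded there, the matrices in operator norm. The neighborhood and the bounds depend only on $R$, $S$ and $R_z$.
\end{lemma}

\begin{proof}
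On a sufficiently thin neighborhood, the exponent $s\langle u,y\rangle-s^2|y|^2/2$ has bounded real part, and imaginary part in $[-1,1]$, for all $|y|\le R$. Hence $c\le|Z_l|,|Z|\le C$. This bounds the functions, and Cauchy's estimates bound their derivatives as multilinear maps on a smaller neighborhood. Each of the three matrices is an integral of $y\otimes y'$, with $|y|,|y'|\le R$, against a complex measure of bounded variation. This gives the Hilbert--Schmidt bounds. Picard iteration on small discs centered in $[0,S]$ gives the last assertion.
\end{proof}

\begin{lemma}[Partial Sums in Random Order]\label{l:perm}
Let $M\ge2$ vectors in a Hilbert space have sum zero and norms at most $b$. Their partial sums $\Sigma_k$ in uniformly random order satisfy $\E\max_k|\Sigma_k|^4\le CM^2b^4$, with an absolute constant.
\end{lemma}

\begin{proof}
As in \cite{serfling}, $\Sigma_k/(M-k)$ is a martingale. Since $|\Sigma_k|\le(M-k)b$, its increments up to time $M/2$ have norm at most $4b/M$. Burkholder's inequality in Hilbert space proves the claim for $k\le M/2$. For $k>M/2$, reverse the order and use that the total is zero.
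\end{proof}

We also use standard facts about Gevrey functions of one variable; see \cite{komatsu} for inversion. Bounds of the form $|f^{(k)}|\le C^{k+1}k!^\gamma$ are preserved under products, differentiation and composition. They are also preserved under inversion of maps whose derivative is bounded below. For the inner function of a composition, and for inversion, the bounds concern $k\ge1$. The new constants depend only on the old ones. Bounded holomorphic functions satisfy such bounds on compact real subintervals, and so does the clock $s(\tau)$, extended by constants to $\R$. If $f$ satisfies such bounds and has support in a fixed interval, repeated integration by parts gives $|\hat f(\omega)|\le Ce^{-c|\omega|^{1/\gamma}}$.

\section{Convergence Analysis of Sweep Routing}\label{app:upper}

We prove Theorem~\ref{t:upper}. Since $K\ge N/(2M)\ge n_0/4$, we may assume that $K$ exceeds any fixed constant. Steps 1--4 treat the case $\varepsilon_a=\varepsilon_y=0$.

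\medskip\noindent\textbf{Step 1: Error Coordinates.}
Put $\xi=J^{-1}(u-U)$, and regard all functions as functions of $(\xi,\tau)$. Then $\xi(0)=0$, and $|\xi|\le C$ because $|u-U|\le2RS$. Write $m_j$ for the expert in slot $j$. While that slot is active,
\[
\frac{d\xi}{d\tau}=G_j(\xi,\tau):=s'(\tau)\,J^{-1}\big[m_j(U+J\xi,s)-m(U,s)-\nabla m(U,s)J\xi\big].
\]
By Lemma~\ref{l:reg}, $G_j$ has bounded derivatives of each fixed order. Moreover, $a_j$ and its derivatives are $O(\bar a_j(t))$ for any $t$, where $\bar a_j=a_j(0,\cdot)$, and $\bar a_j\le C/M$. Set
\[
g_j=G_j(0,\cdot),\qquad B_j=\nabla_\xi(a_jG_j)(0,\cdot)/\bar a_j .
\]
The matrices $B_j$ are bounded in Hilbert--Schmidt norm. Since $\sum_ja_jm_j=m$, we have $\sum_ja_jG_j=O(|\xi|^2)$. Hence
\[
\sum_j\bar a_jg_j=0,\qquad\sum_j\bar a_jB_j=0 .
\]

Let $j(r)$ be the even, $2M$-periodic function equal to $\lceil r\rceil$ on $(0,M)$. It equals $j_i$ on $(i-1,i)$. We omit the subscript when it is $j(r)$. Define
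\[
c(r,\xi,\tau)=\int_0^ra_{j(r')}(\xi,\tau)\,dr',\quad
P(r,\tau)=\int_0^r(\bar ag)_{j(r')}(\tau)\,dr',\quad
Q(r,\tau)=\int_0^r(\bar aB)_{j(r')}(\tau)\,dr' .
\]
Then $c(r+2M,\cdot)=c(r,\cdot)+2$ and $c(kM,\cdot)=k$ for integers $k$. The functions $P$ and $Q$, and every derivative of $c$ in $(\xi,\tau)$, are bounded, odd and $2M$-periodic in $r$. They vanish at multiples of $M$.

Consider the five families
\[
\bar a_jg_j/s',\qquad\bar a_jB_j/s',\qquad\partial_s\bar a_j,\qquad\nabla_\xi a_j(0,\cdot),\qquad\nabla_\xi^2a_j(0,\cdot),
\]
as holomorphic functions of $s\in\Omega$. Here division by $s'$ means omitting that factor from $G_j$. Each family sums to zero over $j$ and has terms of size $O(1/M)$, with matrices measured in Hilbert--Schmidt norm. Concatenate them into $M$ elements of a vector-valued space $L^2(\Omega)$, and let $\rho$ be the largest norm of a partial sum. By Lemma~\ref{l:perm},
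\begin{equation}\label{eq:rho}
\rho\le C,\qquad\E\rho^4\le CM^{-2}.
\end{equation}
By the mean value property, the partial sums are $O(\rho)$ pointwise on a smaller complex neighborhood of $[0,S]$. In particular, at $\xi=0$,
\begin{equation}\label{eq:small}
P,\ \partial_\tau P,\ Q,\ \partial_\tau Q,\ \partial_\tau c,\ \nabla c,\ \partial_\tau\nabla c,\ \nabla^2c=O(\rho).
\end{equation}
The order of the slots is now fixed until the end of Step~4.

\medskip\noindent\textbf{Step 2: Removing the Feedback.}
Let $\Gamma=\partial_\tau c+\langle\nabla c,G\rangle$. We may assume $|\Gamma|,|\partial_\tau c|\le K/2$. By \eqref{eq:rule}, during segment $i$ there is a unique $r\in[i-1,i]$ with $c(r,\xi,\tau)=K\tau$. Differentiation gives
\[
a(\xi,\tau)\,dr=(K-\Gamma(r,\xi,\tau))\,d\tau ,
\]
so $r$ increases from $0$ to $KM$. Define a second clock $t$ by $c(r,0,t)=Kt$. It increases from $0$ to $1$ and satisfies
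\[
\bar a(t)\,dr=(K-\partial_\tau c(r,0,t))\,dt .
\]
The relation between $r$ and $t$ does not involve the error $\xi$. We use $t$ as the independent variable. Below, functions without displayed arguments are evaluated at $(r,0,t)$.

Put $\beta=|\xi|+\rho/K$. Subtracting the two defining equations and using \eqref{eq:small} gives
\[
K|\tau-t|\le\tfrac K2|\tau-t|+C(\rho|\xi|+|\xi|^2),
\]
so $|\tau-t|=O(\beta^2)$. Again by \eqref{eq:small},
\[
\Gamma(r,\xi,\tau)=\partial_\tau c+\langle\nabla c,g\rangle+O(\rho|\xi|+\beta^2).
\]
Since $\rho|\xi|/K$ and $\rho^2/K^2$ are at most $\beta^2$, it follows that
\begin{equation}\label{eq:xi}
\frac{d\xi}{dt}
=\frac{(aG)(\xi,\tau)}{\bar a}\cdot\frac{K-\partial_\tau c}{K-\Gamma(r,\xi,\tau)}
=g+B\xi+\frac1K\langle\nabla c,g\rangle g+O(\beta^2).
\end{equation}

\medskip\noindent\textbf{Step 3: Core Error Decomposition.}
Along the path, $\frac d{dt}P=(K-\partial_\tau c)g+\partial_\tau P$. Set $\zeta=\xi-P/K$. Then $\zeta(0)=0$ and $\zeta(1)=\xi(1)$, and \eqref{eq:xi} becomes
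\[
\frac{d\zeta}{dt}=\frac FK+B\zeta+O(\beta^2),\qquad
F:=g\,\partial_\tau c-\partial_\tau P+BP+\langle\nabla c,g\rangle g .
\]
Here $F=O(\rho)$ and $\beta^2\le C(|\zeta|+\rho/K)$. Gr\"onwall's inequality shows that $\zeta$, $\beta$ and $d\zeta/dt$ are all $O(\rho/K)$.

Similarly, $\frac d{dt}Q=(K-\partial_\tau c)B+\partial_\tau Q$, so $V(t):=\int_0^tB\,dt'=O(\rho/K)$. Integration by parts gives
\[
\int_0^1B\zeta\,dt=V(1)\zeta(1)-\int_0^1V\,\frac{d\zeta}{dt}\,dt=O(\rho^2/K^2).
\]
Therefore
\begin{equation}\label{eq:end}
\xi(1)=\frac1K\int_0^1F(r(t),t)\,dt+O(\rho^2/K^2).
\end{equation}

\medskip\noindent\textbf{Step 4: Cancellation between Sweeps.}
The function $F(r,t)$ is odd and $2M$-periodic in $r$, and it vanishes for $t\notin[0,1]$. For $r\in[-M,M]$, let $t_r$ be the inverse of the map $t\mapsto t-c(r,0,t)/K$ on $\R$. The clock $t$ takes the value $t_r(2k/K)$ at position $r+2Mk$, and there $dt/dr=\bar a\,t_r'/K$. Hence
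\[
\int_0^1F\,dt=\frac12\int_{-M}^M\frac2K\sum_{k\in\mathbb Z}H_r(2k/K)\,dr,
\qquad H_r(v):=(\bar aF)(r,t_r(v))\,t_r'(v).
\]
The function $\bar aF$ is a sum of a fixed number of terms. Each is a polynomial in $s'(t)$ and $s''(t)$, multiplied by a holomorphic function of $s(t)$ that is bounded by $C\rho/M$. Pairing with a unit vector and using the Gevrey facts in Appendix~A, we obtain
\[
|H_r^{(k)}|\le\frac\rho M\,C^{k+1}k!^\gamma ,
\]
uniformly in $r$ and $K$. Also, $H_r$ is supported in $[-1,2]$. Poisson summation and the substitution $t=t_r(v)$ give
\[
\frac2K\sum_kH_r(2k/K)=\int_0^1(\bar aF)(r,t)\,dt+O\Big(\frac\rho Me^{-c_0K^{1/\gamma}}\Big)
\]
for a constant $c_0>0$. The main term is odd in $r$, so its integral over $[-M,M]$ vanishes. By \eqref{eq:end},
\[
|\xi(1)|\le C\Big(\frac{\rho^2}{K^2}+\frac\rho Ke^{-c_0K^{1/\gamma}}\Big).
\]
Take the root mean square using \eqref{eq:rho}. Since $KM\ge N/2$, $M\le2L$ and $1/\gamma>\theta$, this gives the first two terms of Theorem~\ref{t:upper}.

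\medskip\noindent\textbf{Step 5: Approximation Error.}
Write $w=(\xi,\tau)$ and $h_i(w)=K\tau-c(i,w)$. Let $T_i$ be the flow from $r=i-1$ to $r=i$ of
\[
\frac{dw}{dr}=\frac{a}{K-\Gamma}\,(G,1),
\]
where all functions are now evaluated at $(r,w)$. This field has Lipschitz constant at most $C/(KM)$ on the relevant bounded set, so $T_i$ is $(1+C/(KM))$-Lipschitz. The flow moves along trajectories of slot $j_i$ and conserves $K\tau-c(r,w)$. Thus $h_i\circ T_i=h_{i-1}$, and the switching states of the exact rule satisfy $w_i=T_iw_{i-1}$.

Let $\hat w_i$ be the switching states of the approximate rule, and let $\ell_i$ be the durations of its segments in $\tau$. Complete sweeps contribute no error to the right side of \eqref{eq:rule}, so that side is accurate to $L\varepsilon_a$. Hence
\[
|h_i(\hat w_i)|\le L\varepsilon_a .
\]
Indeed, the lower bound follows from the definition of the switching time and continuity, and so does the upper bound when $\ell_i>0$. When $\ell_i=0$, use $h_i\le h_{i-1}$ and induction.

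Follow slot $j_i$ exactly from $\hat w_{i-1}$ for time $\ell_i$, and call the result $w'$. Then $|w'-\hat w_i|\le C\varepsilon_y\ell_i$. These two points have the same $\tau$, so $|h_i(w')|\le L\varepsilon_a+C\varepsilon_y\ell_i$. The point $T_i\hat w_{i-1}$ lies on the same exact trajectory as $w'$ and satisfies $|h_i|\le L\varepsilon_a$. Along that trajectory, $h_i$ increases at rate at least $K/2$. Consequently,
\[
|\hat w_i-T_i\hat w_{i-1}|\le C\big(L\varepsilon_a/K+\varepsilon_y\ell_i\big).
\]
Summing over the $KM$ segments and using $\sum_i\ell_i=1$ gives $|\hat w_{KM}-w_{KM}|\le C(LM\varepsilon_a+\varepsilon_y)$. Both rules end at $\tau=1$, so the theorem follows. \qed

\begin{remark}\label{r:euler}
If $\varepsilon_a=0$, then $K\ell_i=c(i,\hat w_i)-c(i-1,\hat w_{i-1})\le C/M+C\ell_i$. Hence $\ell_i=O(1/N)$. Freezing the exact expert velocity at the start of each segment therefore gives $\varepsilon_y=O(1/N)$.
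\end{remark}

\section{Proof of the Lower Bound at Typical Seeds}\label{app:hopf}

We prove Theorem~\ref{t:hopf}. By scaling, we use the unit sphere and the horizon $\lambda=RS$. In Steps 1--3, implicit constants depend only on the set $\mathcal Z$ chosen below.

\medskip\noindent\textbf{Step 1: The Mixture.}
Identify $\R^4$ with $\mathbb C^2$. The Hopf map $\mathbb S^3\to\mathbb S^2$ is the submersion
\[
(n_1,n_2,n_3)=\big(2\operatorname{Re}\omega_1\bar\omega_2,\ 2\operatorname{Im}\omega_1\bar\omega_2,\ |\omega_1|^2-|\omega_2|^2\big).
\]
The $n_i$ are harmonic quadratics with $\langle\nabla n_2,\nabla n_3\rangle=0$. Thus $h_2=n_1$ and $h_4=n_2n_3$ are spherical harmonics of degrees $2$ and $4$. Both are invariant under $\omega\mapsto e^{i\vartheta}\omega$. Their spherical gradients $Y_2$ and $Y_4$ therefore lie in the plane
\[
\mathcal H_\omega=\{\omega,i\omega\}^\perp ,
\]
which is the standard contact plane of $\mathbb S^3$. They span it exactly when $n_2^2\ne n_3^2$, because this is the condition for $dn_1$ and $d(n_2n_3)$ to be independent on $\mathbb S^2$.

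Choose a compact set $\mathcal Z\subset\R^4\setminus\{0\}$, of Gaussian measure at least $1-\eta$, such that $n_2^2\ne n_3^2$ at $z/|z|$ for every $z\in\mathcal Z$. Let $p_0^\pm$ have densities $1\pm\epsilon(h_2+h_4)$ with respect to the uniform law. The number $\epsilon\le1/4$ will be chosen small in terms of $\mathcal Z$. The equal-weight mixture is uniform, so $U$ stays on the line $\R z$.

\medskip\noindent\textbf{Step 2: The Angular Dynamics.}
Write $u=r\omega$ with $|\omega|=1$, and put $\kappa=sr$. By the Funk--Hecke formula,
\[
\int e^{\kappa\langle\omega,y\rangle}p_0^\pm(dy)=\frac2\kappa A_\pm,\qquad
A_\pm:=I_1(\kappa)\pm\epsilon\big(I_3(\kappa)h_2(\omega)+I_5(\kappa)h_4(\omega)\big),
\]
where the $I_k$ are modified Bessel functions. The densities lie in $[\frac12,\frac32]$, so $A_\pm\asymp I_1$. The field $m^\pm$ is the gradient of the logarithm of this integral with respect to $\kappa\omega$. Hence
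\[
\frac{d\omega}{ds}=\pm\frac{\epsilon I_3}{r\kappa A_\pm}\,(Y_2+qY_4),\qquad q:=\frac{I_5(\kappa)}{I_3(\kappa)} .
\]
Both densities are even, so
\[
r'=\frac{\int\langle\omega,y\rangle\sinh(\kappa\langle\omega,y\rangle)\,p_0^\pm(dy)}{\int\cosh(\kappa\langle\omega,y\rangle)\,p_0^\pm(dy)}\in\Big[\frac{I_2(\kappa)}{3I_1(\kappa)},\,1\Big].
\]
In particular $\kappa\ge s|z|$, and $r'$ is bounded below for $s\ge1$. It follows, for every routing, that
\[
r\asymp1+s,\qquad\kappa'=r+sr'\asymp1+s,\qquad r\kappa'\asymp1+\kappa .
\]
Bessel's equation gives $\frac d{d\kappa}\big[\kappa(I_5'I_3-I_5I_3')\big]=16I_3I_5/\kappa$. Therefore
\[
\frac{dq}{d\kappa}=\frac{16}{\kappa I_3^2}\int_0^\kappa\frac{I_3(v)I_5(v)}v\,dv>0 .
\]
This expression is asymptotic to $\kappa/40$ at zero and to $8/\kappa^2$ at infinity. So $dq/d\kappa\asymp\kappa/(1+\kappa)^3$, while $I_3/I_1\asymp\kappa^2/(1+\kappa)^2$. We may thus use $q\in[0,q_*]$ as time, where $q_*<1$ is its final value. The powers of $\kappa$ and $1+\kappa$ cancel, leaving
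\begin{equation}\label{eq:car}
\frac{d\omega}{dq}=\pm\epsilon\,b(q)\,(Y_2+qY_4),\qquad b(q)\asymp1 .
\end{equation}
The sign is constant on each of at most $N$ intervals. The whole path stays within $O(\epsilon)$ of $\omega^0=z/|z|$.

\medskip\noindent\textbf{Step 3: A Monotone Quantity.}
By Darboux's theorem, there are coordinates $(\xi_1,\xi_2,\zeta)$ centered at $\omega^0$ in which $\mathcal H$ is given by $d\zeta=\xi_1d\xi_2$. An invertible linear change of $(\xi_1,\xi_2)$ alters $\xi_1d\xi_2$ only by a nonzero factor and the differential of a quadratic. Both can be absorbed into $\zeta$. We may therefore assume that $Y_2=\partial_{\xi_1}$ and $Y_4=\partial_{\xi_2}$ at $\omega^0$.

The group $\mathrm U(2)$ acts transitively by isometries that preserve $\mathcal H$, and $Y_2,Y_4$ are uniformly independent over $\mathcal Z$. These charts can thus be chosen with uniform size and uniform derivative bounds. For small $\epsilon$, the path remains in the chart.

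Define
\[
\Pi(\omega,q)=\frac{(Y_2+qY_4)\xi_2}{(Y_2+qY_4)\xi_1},\qquad p(q)=\Pi(\omega(q),q).
\]
Along the path, the denominator is $1+O(\epsilon)$. The function $\Pi$ does not depend on the active expert, so $p$ is Lipschitz across switches. Since $\Pi(\omega^0,q)=q$, equation \eqref{eq:car} gives $dp/dq=1+O(\epsilon)$.

Fix $\epsilon$ so small that the denominator is at least $\frac12$, $dp/dq\ge\frac12$ and $|p|\le2$. Along the path, $d\xi_2=p\,d\xi_1$, and hence $d\zeta=p\,\xi_1d\xi_1$. It follows that
\[
\frac d{dq}\Big(\frac12p\,\xi_1^2-\zeta\Big)=\frac12\frac{dp}{dq}\,\xi_1^2\ge\frac14\xi_1^2 .
\]
On each segment, $\xi_1$ is monotone with $|d\xi_1/dq|\ge c\epsilon$. By \eqref{eq:cubic}, at the final time,
\[
C|\omega-\omega^0|\ \ge\ \frac12p\,\xi_1^2-\zeta\ \ge\ \frac14\int_0^{q_*}\xi_1^2\,dq\ \ge\ \frac{c\,\epsilon^2q_*^3}{N^2}.
\]

\medskip\noindent\textbf{Step 4: Return to the Original Coordinates.}
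The final value of $\kappa$ is at least $RS_0|z|$. So $q_*$ is bounded below in terms of $R$, $S_0$ and $\mathcal Z$. Since $X\in\R\omega^0$ and $\omega$ is close to $\omega^0$,
\[
|\hat x-X|\ge\tfrac12\sigma_\delta\,r\,|\omega-\omega^0| .
\]
Finally, $\sigma_\delta r\asymp(1+RS)/\sqrt{1+S^2}\ge\min\{1,R\}$. Hence $|\hat x-X|\ge cN^{-2}$, uniformly in $S\ge S_0$ and $z\in\mathcal Z$. \qed

\end{document}
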